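# ASYMPTOTICS FOR NONCONVEX BRIDGE ESTIMATORS IN OVERPARAMETRIZED GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

We study global minimizers of least squares penalized by $\sum|\beta_j|^\gamma$ with $0<\gamma<1$, together with the interpolator having the smallest such penalty. The design is Gaussian with a well-conditioned correlation matrix, the signal has bounded norm, $p/n\to\infty$ and $\log p=o(n)$. For penalties up to any constant multiple of the universal level, we reduce the problem to an explicit nonrandom one. If the signal has $o(n/\log(p/n))$ nonzero entries, the excess prediction risk of the interpolator converges to $(1-\gamma)\sigma^2$, and its coefficients follow a log-uniform law. For independent covariates and no noise, the sharp threshold for recovering all vectors with a given support of size $s$ is $n=2c_\gamma s\log(p/n)$, where $c_\gamma<1$ is explicit; for example, $c_{1/2}\approx0.176$.

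**1. Introduction.** Suppose that we observe

$$Y=X\beta+\varepsilon, \tag{1}$$

where $X$ is an $n\times p$ matrix and the errors are i.i.d., independent of $X$, with mean 0 and variance $\sigma^2\ge0$. A Bridge estimator [Frank and Friedman (1993)] is a global minimizer $\hat\beta$ of

$$\|Y-X\phi\|^2+\lambda_n\sum_{j=1}^p|\phi_j|^\gamma. \tag{2}$$

For fixed $p$, Knight and Fu (2000) found its limiting behavior by passing to the limit in the objective function. For singular designs they also identified the limit as $\lambda_n\downarrow0$. When $X$ has rank $n$, this is

$$\hat\beta\in\operatorname{argmin}\Big\{\sum_{j=1}^p|\phi_j|^\gamma:\ X\phi=Y\Big\}, \tag{3}$$

and we take (3) as the definition of $\hat\beta$ when $\lambda_n=0$. Throughout, $\gamma\in(0,1)$ is fixed, so neither problem is convex. Our aim is to find the limiting objective function when $p$ is much larger than $n$.

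Oracle properties and error bounds for growing $p$ are available when the penalty is strong enough to suppress the noise [Huang, Horowitz and Ma (2008); Zhang and Zhang (2012)]. Message passing and replica methods have been applied to nonconvex penalties with $p$ proportional to $n$ [Zheng et al. (2017); see also Liu, Adhikari and Pandit (2026)].

More is known about (3) in the convex case. For $\gamma=1$, independent Gaussian covariates and a sufficiently sparse signal, Wang, Donhauser and Yang (2022) showed that the excess risk behaves like $\sigma^2/\log(p/n)$, so that overfitting is benign. For $\gamma>1$, see Donhauser et al. (2022) and Adamczak et al. (2026). For $\gamma<1$, Saab and Yılmaz (2010) bound the error by a constant multiple of the noise level. Without noise, the recovery threshold for $\gamma=1$ is $n=2s\log(p/n)$ [Donoho and Tanner (2009)]. Bounds on recovery thresholds for $\gamma<1$ are given by Chartrand and Staneva (2008), Wang, Xu and Tang (2011) and Stojnic (2013). To our knowledge, neither the limiting risk nor the sharp threshold has been found for any $\gamma\in(0,1)$ when $p/n\to\infty$.

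We make two assumptions. First, for a constant $\Lambda$,

$$\text{the rows of }X\text{ are i.i.d. }N(0,C),\qquad C_{jj}=1,\qquad \Lambda^{-1}I\preceq C\preceq\Lambda I. \tag{4}$$

Second,

$$p/n\to\infty,\qquad \log p=o(n),\qquad \|\beta\|=O(1). \tag{5}$$

Both $C$ and $\beta$ may depend on $n$, and $\beta$ need not be sparse. Put

$$L=\log(p/n)\to\infty,\qquad h=2L/n\to0.$$

The main question is how cheaply irrelevant covariates can fit a residual. We show that the cheapest way, to first order, is a form of least squares boosting [Friedman (2001)] with learning rate $2(1-\gamma)/(2-\gamma)$. As $\gamma\uparrow1$ this rate tends to 0, in line with the relation between the Lasso and infinitesimal boosting [Efron et al. (2004)]. Boosting at this rate adds $1-\gamma$ units of prediction risk for each unit of training error that it removes, and we prove that the global minimizer does the same.

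Section 2 gives the limiting objective function, risk and coefficient distribution, and Section 3 treats exact recovery. The two bounds on which these results rest are proved in Sections 4 and 5. Section 6 discusses computation and the scope of the results.

We write $\|v\|_C^2=v^TCv$ for $v\in\mathbb R^p$ and $|r|_n^2=\|r\|^2/n$ for $r\in\mathbb R^n$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The abbreviation w.h.p. means with probability tending to 1, and $K$ denotes constants that do not depend on $n$.

**2. Limiting risks and distributions.** Define

$$\nu=\frac{2(1-\gamma)}{2-\gamma},\qquad \kappa=\nu^{1-\gamma}(2-\nu)=\max_{t\ge0}\,t^{1-\gamma}(2-t). \tag{6}$$

These constants come from Lemma A of Knight and Fu (2000). It says that $u^2-2\alpha u+\lambda|u|^\gamma$ is minimized at 0 exactly when $\lambda\ge\kappa|\alpha|^{2-\gamma}$, and in the case of equality $\nu\alpha$ is also a minimizer. We parametrize the penalty by

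$$\lambda_n=n\kappa(\tau_n^2h)^{1-\gamma/2},\qquad \tau_n\to\tau\in[0,\infty). \tag{7}$$

In an orthogonal design this penalty would threshold at $\tau_n\sqrt h$, so $\tau=\sigma$ is the universal level. The choice $\tau_n=0$ gives (3).

The prediction risk, training error and normalized penalty are

$$R(\phi)=\sigma^2+\|\phi-\beta\|_C^2,\qquad \hat R(\phi)=|Y-X\phi|_n^2,\qquad N(\phi)=h\sum_{j}\big|\phi_j/\sqrt h\big|^\gamma.$$

Note that $N$ is subadditive, and additive on disjoint supports. The estimator minimizes

$$Z_n(\phi)=\tau_n^{\gamma-2}\hat R(\phi)+\kappa N(\phi).$$

When $\tau_n=0$, the first term is read as 0 if $\hat R(\phi)=0$ and as $\infty$ otherwise. Let $g(x)=(2/\gamma)x^{\gamma/2}$ and define

$$Z(\phi)=F(R(\phi))+\kappa N(\phi),\qquad 
F(\rho)=\begin{cases}\tau^{\gamma-2}\rho,&\rho<\tau^2,\\ \tau^\gamma+g(\rho)-g(\tau^2),&\rho\ge\tau^2.\end{cases} \tag{8}$$

The function $Z$ depends on $n$ but is not random. The function $F$ is concave and strictly increasing.

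THEOREM 1. *Assume* (4), (5) *and* (7), *and let $\hat\beta$ be any measurable global minimizer. Then $\min Z_n-\min Z\to_p0$. Moreover, $\hat\beta=\hat\beta^0+\hat\beta^1$, where the two parts have disjoint supports and, with $\rho=R(\hat\beta^0)$, the following hold.*

(a) $Z(\hat\beta^0)=\min Z+o_p(1)$.

(b) $\hat R(\hat\beta)=\min(\rho,\tau^2)+o_p(1)$ *and*

$$R(\hat\beta)=\rho+(1-\gamma)(\rho-\tau^2)_++o_p(1).$$

(c) *For every smooth $\psi$ with compact support in $(0,\infty)$,*

$$h\sum_j\psi\big(|\hat\beta_j^1|/\sqrt h\big)=\frac{2}{\nu(2-\nu)}\int_{\nu\min(\tau,\sqrt\rho)}^{\nu\sqrt\rho}\psi(x)\frac{dx}{x}+o_p(1).$$

The proof uses two propositions. Together they say that lowering the training error from $\rho$ to $x$ by overfitting costs $g(\rho)-g(x)$ in penalty.

PROPOSITION 1. *Assume* (4) *and* (5). *Let $\phi$ be nonrandom with $R(\phi)\to\rho$, and let $0<x<\rho$ and $\omega>0$. There is a random vector $v$ such that w.h.p.*

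$$|\hat R(\phi+v)-x|\le\omega,\qquad \kappa N(v)\le g(\rho)-g(x)+\omega.$$

PROPOSITION 2. *Assume* (4) *and* (5). *Let $B$ be a constant and $S$ a nonrandom set of indices with $h|S|\le B$. Let $\phi$ be a random vector, depending on the data in any way, with $\|\phi\|\le B$ and $N(\phi)\le B$ w.h.p. Then $\phi=\phi^0+\phi^1$, where the supports are disjoint, $\phi_S^1=0$, and*

$$R(\phi)=R(\phi^0)+\|\phi^1\|_C^2+o_p(1), \tag{9}$$

$$\kappa N(\phi^1)\ge g(R(\phi^0))-g(\hat R(\phi))-o_p(1). \tag{10}$$

*If equality holds in* (10) *up to $o_p(1)$, then*

$$\|\phi^1\|_C^2=(1-\gamma)\big(R(\phi^0)-\hat R(\phi)\big)+o_p(1) \tag{11}$$

*and, for every $\psi$ as in Theorem* 1,

$$h\sum_j\psi\big(|\phi_j^1|/\sqrt h\big)=\frac1{\nu(2-\nu)}\int_{\hat R(\phi)}^{R(\phi^0)}\psi(\nu\sqrt t)\frac{dt}t+o_p(1). \tag{12}$$

PROOF OF THEOREM 1. Let $\phi^*$ minimize $Z$. Since $Z(\phi^*)\le Z(0)=O(1)$, we may argue along subsequences and assume that $R(\phi^*)\to\rho^*$. Then $\hat R(\phi^*)\to_p\rho^*$.

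If $\tau>0$ and $\rho^*\le\tau^2$, then $Z_n(\phi^*)=Z(\phi^*)+o_p(1)$. If $\rho^*>\tau^2>0$, apply Proposition 1 with $x=\tau^2$. If $\tau=0$, apply it with $x$ arbitrarily small (this step is omitted if $\rho^*=0$), and remove the remaining residual by Lemma A2 in the Appendix. In every case, subadditivity of $N$ gives

$$\min Z_n\le\min Z+o_p(1). \tag{13}$$

It follows that $N(\hat\beta)\le K$ and $\hat R(\hat\beta)\le K\tau_n^{2-\gamma}$ w.h.p. By Lemma A1(b), $\|\hat\beta\|\le K$ w.h.p. as well. Decompose $\hat\beta$ by Proposition 2 with $S$ empty.

Suppose that $\tau>0$. The continuous function

$$H(x,\rho)=\tau^{\gamma-2}x+(g(\rho)-g(x))_+$$

has its unique minimum over $x\ge0$ at $\min(\rho,\tau^2)$, where it equals $F(\rho)$. By (10),

$$Z_n(\hat\beta)\ge H(\hat R(\hat\beta),\rho)+\kappa N(\hat\beta^0)-o_p(1)\ge Z(\hat\beta^0)-o_p(1)\ge\min Z-o_p(1).$$

By (13), each inequality is an equality up to $o_p(1)$. This proves the convergence of the minima, part (a) and the first half of (b). It also shows that (10) is an equality up to $o_p(1)$.

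If $\tau=0$, then $\hat R(\hat\beta)\to_p0$ and $F=g$. Hence $Z_n(\hat\beta)\ge\kappa N(\hat\beta)\ge Z(\hat\beta^0)-o_p(1)$, and the same conclusions follow. In both cases (9), (11) and (12) give the remaining assertions. □

Where $R(\phi)<\tau^2$, the criterion (8) has the same form as the one in Theorem 1 of Knight and Fu (2000). The effect of dimension is the concave part of $F$. To interpret it, suppose that $\sigma+\tau>0$ and let $\phi^*$ minimize $Z$. Because $F$ lies below its tangents, $\phi^*$ also minimizes

$$\|\phi-\beta\|_C^2+\kappa\max\{\tau^2,R(\phi^*)\}^{1-\gamma/2}N(\phi).$$

Thus the irrelevant covariates impose a penalty on the signal even when $\lambda_n=0$.

For sparse signals the limit does not involve $\beta$ or $C$.

THEOREM 2. *Assume* (4), (5), (7) *and $N(\beta)\to0$. The last condition holds if $\beta$ has $o(n/\log(p/n))$ nonzero entries. Then*

$$\hat R(\hat\beta)\to_p\min(\sigma^2,\tau^2),\qquad \|\hat\beta-\beta\|_C^2\to_p(1-\gamma)(\sigma^2-\tau^2)_+,$$

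*and for each $x>0$,*

$$h\,\#\{j:|\hat\beta_j|>x\sqrt h\}\to_p\frac{2}{\nu(2-\nu)}\log_+\frac{\nu\sigma}{\max(x,\nu\tau)}.$$

*In particular, the excess risk of the interpolator* (3) *converges in probability to $(1-\gamma)\sigma^2$.*

PROOF. If $v$ has at most $s$ nonzero entries, Hölder's inequality gives

$$N(v)\le(hs)^{1-\gamma/2}\|v\|^\gamma, \tag{14}$$

which proves the remark on sparsity. Next, $Z(\beta)=F(\sigma^2)+o(1)$ and $R\ge\sigma^2$. Theorem 1(a) therefore forces $\rho\to_p\sigma^2$ and $N(\hat\beta^0)\to_p0$, and part (b) gives the first two limits.

For any $v$ and $A>0$ we have $h\,\#\{j:|v_j|>A\sqrt h\}\le A^{-\gamma}N(v)$. So $\hat\beta^0$ contributes nothing to the limiting count, and the entries of $\hat\beta^1$ above $A\sqrt h$ contribute at most $KA^{-\gamma}$. The last limit follows from part (c) by approximating indicators with smooth functions. □

Under the conditions of Theorem 2, $\hat\beta$ is consistent exactly when $\tau\ge\sigma$. Related minimal penalties are known for model selection [Birgé and Massart (2007)] and for the Lasso [Bellec (2018)]. When $\sigma>0$, the benign overfitting seen at $\gamma=1$ fails for every $\gamma<1$, and the loss is linear in $1-\gamma$. For $\tau<\sigma$, the rescaled spurious coefficients have limiting intensity proportional to $1/x$ on $(\nu\tau,\nu\sigma)$. The empty interval below $\nu\tau$ corresponds to the gap that Knight and Fu found in their limiting distributions.

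EXAMPLE 1. Let $C=I$, and let $\beta$ have $s$ nonzero entries of modulus $b/\sqrt s$, where $b>0$ and $hs\to\alpha\in(0,\infty)$. Put

$$V(t)=F\big(\sigma^2+b^2(1-t)^2\big)+\kappa\alpha^{1-\gamma/2}b^\gamma t^\gamma,\qquad 0\le t\le1.$$

Clipping each $\phi_j$ to the interval between 0 and $\beta_j$ increases neither $R$ nor $N$. For a clipped vector, $\phi_j=t_j\beta_j$. By concavity of $F$, $Z(\phi)$ is then at least the average of the $s$ values $V(t_j)$, up to $o(1)$, with equality when the $t_j$ coincide. Hence, if $V$ has a unique minimizer $t_*$, then

$$\rho\to_p\sigma^2+b^2(1-t_*)^2,$$

and Theorem 1(b) gives the risk. When $\sigma=\tau=0$, $V$ is strictly concave and $t_*$ is 0 or 1. As $\kappa\alpha^{1-\gamma/2}$ increases through $2/\gamma$, the limit of $\|\hat\beta-\beta\|^2$ jumps from 0 to $(2-\gamma)b^2$. A comparable jump for binary coefficients was studied by Gamarnik and Zadik (2022). □

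**3. Exact recovery.** Below the jump in Example 1, the error of (3) is exactly 0. Define

$$c_\gamma=(\gamma\kappa/2)^{2/(2-\gamma)}=\big[\nu^{1-\gamma}(1-\nu)\big]^{2/(2-\gamma)}.$$

THEOREM 3. *Assume* (4) *with $C=I$, and let $\sigma=0$, $p/n\to\infty$ and $\log p=o(n)$. Let $S$ be a nonrandom set of $s$ indices with $2s\log(p/n)/n\to\alpha\in[0,\infty]$.*

(a) *If $c_\gamma\alpha<1$, then w.h.p. every $\beta$ supported on $S$ is the unique solution of* (3) *with $Y=X\beta$.*

(b) *If $c_\gamma\alpha>1$ and $\beta$ is nonrandom, with support $S$ and nonzero entries of equal modulus, then w.h.p. $\beta$ is not a solution of* (3).

PROOF. Note that $c_\gamma\alpha<1$ is equivalent to $\kappa\alpha^{1-\gamma/2}<2/\gamma$.

If the conclusion of (a) fails, subadditivity gives a vector $u\ne0$ with $Xu=0$ and $N(u_{S^c})\le N(u_S)$. Choose one measurably, scaled so that $\|u_S\|=1$, and put $u=0$ if there is none. By (14) and Lemma A1(b), $N(u)$ and $\|u\|$ are bounded w.h.p. Apply Proposition 2 to $u$ in the model with zero signal and zero noise, where $\hat R(u)=0$. On the event $u\ne0$ we have $R(u^0)\ge\|u_S\|^2=1$, and so

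$$\kappa(hs)^{1-\gamma/2}\ge\kappa N(u_S)\ge\kappa N(u_{S^c})\ge\kappa N(u^1)\ge2/\gamma-o_p(1).$$

The probability of this event therefore tends to 0.

For (b), scale so that $\|\beta\|=1$. Then $\kappa N(\beta)=\kappa(hs)^{1-\gamma/2}$, whereas (13) gives $\kappa N(\hat\beta)\le Z(0)+o_p(1)=2/\gamma+o_p(1)$. □

The constant $c_\gamma$ is the fraction of the Donoho–Tanner sample size that (3) needs. It tends to 1 as $\gamma\uparrow1$, and $c_\gamma\sim\gamma/2$ as $\gamma\downarrow0$.

TABLE 1
*The learning rate and the relative sample size*

| $\gamma$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $\nu$ | 0.947 | 0.857 | 0.667 | 0.400 | 0.182 |
| $c_\gamma$ | 0.043 | 0.095 | 0.176 | 0.306 | 0.509 |

**4. Boosting and the upper bound.** We fit the residual in stages, using fresh columns and geometrically decreasing coefficients. This device is used for sparse regression codes by Venkataramanan, Sarkar and Tatikonda (2014). Here the step length is chosen to suit the penalty.

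To handle correlation we use a theorem of Bourgain and Tzafriri (1987), which also follows from the paving theorem of Marcus, Spielman and Srivastava (2015). Given $\xi>0$ and $\Lambda$, there is $c>0$ such that every $p\times p$ matrix with zero diagonal and operator norm at most $\Lambda$ has a principal submatrix of order at least $cp$ and norm at most $\xi$.

PROOF OF PROPOSITION 1. Put $u=\beta-\phi$ and $r=\varepsilon+Xu$, so that $|r|_n^2\to_p\rho$. Fix a small $\xi>0$. There is a set $J$ with $|J|\ge c(\xi)p$ and

$$\|C_{JJ}-I\|\le\xi,\qquad \|(Cu)_J\|\le\xi\|u\|_C.$$

The first property comes from the theorem just quoted. For the second, split that set into $\lceil\Lambda/\xi^2\rceil$ nearly equal parts and keep the best one, using $\|Cu\|^2\le\Lambda\|u\|_C^2$.

Regress the columns of the submatrix $X_J$ on $Xu$ in the population. The residual matrix is independent of $r$, and its rows have a covariance $\Sigma$ with $\|\Sigma-I\|\le2\xi$. Multiplying it by $\Sigma^{-1/2}$ gives a standard Gaussian matrix $G$ independent of $r$. The rows of $X_J-G$ are i.i.d. centered Gaussian, with covariance of norm at most $5\xi^2$.

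Fix a small $\Delta>0$ and put $q=(1-\nu\Delta)^2+\nu^2\Delta<1$. Let $M$ be the least integer with $\rho q^M\le x$, and split the columns of $G$ into $M$ nearly equal groups. At stage $i$, with current residual $r$, proceed as follows.

1. In group $i$, select the $k=\lfloor\Delta/h\rfloor$ columns with the largest scores $G_j^Tr/\|r\|$.
2. Give each the coefficient $\nu\sqrt h\,|r|_n$, and subtract this fit from $r$.

Given the earlier stages, the scores are i.i.d. standard Normal. Since $k\to\infty$ and $\log(|J|/(Mk))\sim L$, the selected scores have average $\sqrt{2L}\,(1+o_p(1))$. The component of the fit along $r$ is therefore $(\nu\Delta+o_p(1))r$. The components of the columns orthogonal to $r$ are independent of the scores, so the rest of the fit has mean square $(\nu^2\Delta+o_p(1))|r|_n^2$.

Thus a stage that starts at $|r|_n^2=t$ ends at $qt+o_p(1)$. Since $\kappa\nu^\gamma=\nu(2-\nu)$ and $1-q=\nu(2-\nu)\Delta+O(\Delta^2)$, its limiting contribution to $\kappa N$ is

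$$\kappa\Delta\nu^\gamma t^{\gamma/2}=\big(g(t)-g(qt)\big)(1+O(\Delta)).$$

Summing over stages gives a vector $v$ with both required properties for small $\Delta$, except that $G$ has replaced $X_J$. W.h.p., $\|v\|$ and $\sqrt h\|v\|_1$ are bounded by constants that do not depend on $\xi$. Lemma A1(a) then gives $|(X_J-G)v|_n\le K\xi$, and we take $\xi$ small. □

**5. The lower bound.** We arrange an arbitrary vector into blocks of decreasing size and add the blocks to the fit one at a time. A union bound limits the alignment with the residuals that each initial segment can achieve. Imposing such a constraint at every level is familiar from the generalized random energy model [Derrida and Gardner (1986)].

The constraints will be combined by a scalar inequality. For $c\ge0$ and $z\in\mathbb R$, put

$$f(c,z)=2zc^{1-\gamma}-c^{2-\gamma},\qquad D(c,z)=\kappa\big[1+(1-\gamma/2)(z^2-1)\big]-f(c,z).$$

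By (6), $f(c,z)\le\kappa z_+^{2-\gamma}$, with equality for $z>0$ only at $c=\nu z$. By concavity, $|z|^{2-\gamma}\le1+(1-\gamma/2)(z^2-1)$, with equality only at $|z|=1$. Hence

$$D\ge0,\quad\text{with equality only at }(c,z)=(\nu,1). \tag{15}$$

Young's inequality gives $2|z|c^{1-\gamma}\le c^{2-\gamma}/2+K|z|^{2-\gamma}$. So, outside a compact set, $D$ exceeds a positive multiple of $1+z^2+c^{2-\gamma}$.

PROOF OF PROPOSITION 2. We use three small parameters $\delta$, $\Delta$ and $\xi$, each chosen small in terms of the preceding ones. A quantity is called *negligible* if w.h.p. its modulus is at most a nonrandom number that tends to 0 when $\xi\to0$, then $\Delta\to0$, then $\delta\to0$. Dependence of $K$ on the parameters is shown by subscripts. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with the parameters fixed. Changing $\Delta$ by $o(1)$, we take $\Delta/h$ to be an integer.

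*Step 1: Rounding.* Round each $\phi_j$ toward 0 to a multiple of $\delta\sqrt h$, obtaining $\tilde\phi$. The error $e$, and its restriction to any set of coordinates, satisfies

$$\|e\|^2\le B\delta^{2-\gamma},\qquad \sqrt h\|e\|_1\le B\delta^{1-\gamma}.$$

By Lemma A1, rounding has a negligible effect on all the values of $R$, $\hat R$ and $\|\cdot\|_C$ below. The vector $\tilde\phi$ has at most $m=\lceil B\delta^{-\gamma}/h\rceil=o(n)$ nonzero entries. Given its support, it has $e^{O(m)}$ possible values, since these correspond to lattice points in a ball of radius $O(\sqrt m)$ and dimension at most $m$. We will also use

$$\log\sum_{l\le k}\binom pl\le k\log(ep/k)=kL+o(n),\quad\text{uniformly for }1\le k\le m. \tag{16}$$

*Step 2: Blocks.* Let $\phi^\ell$ consist of the entries of $\tilde\phi$ with modulus above $\sqrt h/\delta$. There are at most $B^2\delta^2/h$ of them. Let $T$ be the rest of the support, and put

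$$P_0=\{j\in T:\ j\in S\ \text{ or }\ |(C(\beta-\phi^\ell))_j|\ge\xi\sqrt h\}.$$

Lemma A3 supplies a nonrandom graph of bounded degree on the indices, and a set $P$ with $P_0\subset P\subset T$.

Split $T\setminus P$ into the connected components $A$ of the induced graph. Set aside those with $\|\tilde\phi_A\|>\sqrt h/\delta$, of which there are at most $B^2\delta^2/h$. Order the others by decreasing $b_A=\|\tilde\phi_A\|_C/\sqrt h$. Group them consecutively into $M$ blocks of $\Delta/h$ components each, and set aside any that are left over. Then $M\Delta\le K_\delta$.

Let $v_i$ be the restriction of $\tilde\phi$ to block $i$, and let $a_i^2$ be the average of $b_A^2$ over that block. We have

$$\sqrt\Lambda/\delta\ge a_1\ge\cdots\ge a_M\ge\delta/\sqrt\Lambda.$$

Let $\phi^1$ be the restriction of $\phi$ to the union of the blocks, so that $\phi^1_S=0$. Put $\phi^0=\phi-\phi^1$, $\tilde\phi^0=\tilde\phi-\sum v_i$ and $u=\beta-\tilde\phi^0$. Then, for $i\ne l$,

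$$|v_i^TCv_l|+|v_i^TCu|+\big|\|v_i\|_C^2-\Delta a_i^2\big|\le K_\delta\,\xi. \tag{17}$$

The first term is bounded by Lemma A3. For the second, the definition of $P_0$ controls $v_i^TC(\beta-\phi^\ell)$, and Lemma A3 controls the contributions of $P$ and of the components set aside. The third term is the modulus of the sum of the cross products between components in block $i$. If these components are divided into two classes by fair coin tosses, that sum is four times the expected cross product between the classes, so Lemma A3 applies again.

By (17), the error in (9) is negligible, and so is $\|\phi^1\|_C^2-\Delta\sum a_i^2$.

Now let $\chi$ be concave and nondecreasing on $[0,\infty)$ with $\chi(0)=0$, so that $\chi$ is subadditive. Since $C$ has unit diagonal, $b_A\le\sum_{j\in A}|\phi_j|/\sqrt h$. Also $a_i\le b_A$ for every component $A$ in block $i-1$. Hence

$$\Delta\sum_i\chi(a_i)\le h\sum_j\chi\big(|\phi_j^1|/\sqrt h\big)+\Delta\,\chi(\sqrt\Lambda/\delta). \tag{18}$$

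*Step 3: Counting.* For each $i\ge0$ and large $n$, the number of possible segments $(\tilde\phi^0,v_1,\ldots,v_i)$, over all $\phi$ with $\|\phi\|\le B$ and $N(\phi)\le B$, is at most

$$\exp\{n(i\Delta+3B^2\delta^2)/2\}. \tag{19}$$

To see this, recall that $L/h=n/2$. By (16), there are at most $\exp\{nB^2\delta^2/2+o(n)\}$ choices of $\phi^\ell$. Given $\phi^\ell$, the set $P_0$ lies in a fixed set of size $O(m)$, so it has $e^{o(n)}$ choices. Given $P_0$, there are at most $e^{\xi n}$ choices of $P$.

A union of $k$ connected sets with total size at most $m$ is specified by one root in each set and by a subset of the neighbors of each vertex reached. As the degree is bounded, there are at most $\exp\{kL+o(n)\}$ such unions. The components set aside and those in the first $i$ blocks number at most $(B^2\delta^2+\Delta+i\Delta)/h$. Block labels and coefficient values contribute a factor $e^{O(m)}$. This proves (19) when $\Delta+2\xi<B^2\delta^2$.

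*Step 4: The residuals.* Fix a segment. If $\|u\|_C>\sqrt\xi$, put $w_0=u/\|u\|_C$ and $r_0=\varepsilon+Xu$. Otherwise omit $w_0$ and put $r_0=\varepsilon$. Apply Gram–Schmidt to $w_0,v_1,\ldots,v_i$ in the inner product given by $C$, obtaining orthonormal vectors $w_0,w_1,\ldots,w_i$. By (17),

$$\|v_l-a_l\sqrt\Delta\,w_l\|_C\le K_{\delta,\Delta}\sqrt\xi. \tag{20}$$

The segment determines the $a_l$ and $w_l$ for $l\le i$. The vectors $\Gamma_l=Xw_l$, $l\ge1$, are therefore i.i.d. $N(0,I_n)$ and independent of $r_0$. Define

$$r_l=r_{l-1}-a_l\sqrt\Delta\,\Gamma_l,\qquad \rho_l=|r_l|_n^2,\qquad \zeta_l=\frac{\Gamma_l^Tr_{l-1}}{\sqrt{n\Delta}\,\|r_{l-1}\|},$$

where $r_{l-1}/\|r_{l-1}\|$ is replaced by a fixed unit vector if $r_{l-1}=0$. The variables $\sqrt{n\Delta}\,\zeta_l$ are i.i.d. standard Normal.

For bounded $i$ and $x$, $P(\chi_i^2>nx)\le e^{-nx/2+o(n)}$. Gaussian concentration gives $E\exp\{(\|\Gamma_l\|-\sqrt n)^2/4\}\le K$. So by (19), w.h.p. every segment satisfies

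$$\Delta\sum_{l\le i}(\zeta_l^2-1)\le4B^2\delta^2,\qquad \sum_{l\le i}(|\Gamma_l|_n-1)^2\le K_\delta. \tag{21}$$

In the same way, (19) with $i=0$ shows that w.h.p. every possible $u$ satisfies

$$\big||Xu|_n-\|u\|_C\big|\le K\delta\|u\|_C,\qquad |\varepsilon^TXu|/n\le K\delta.$$

We work on these events, which cover the segments of the random vector $\phi$.

The vector in (20) lies in the span of $w_0,\ldots,w_l$, and each of these has $|Xw|_n\le K_\delta$. Hence $r_i$ is within $K_{\delta,\Delta}\sqrt\xi$ of $Y-X(\tilde\phi^0+v_1+\cdots+v_i)$ in the norm $|\cdot|_n$. By Lemma A1(b), $\rho_i\le K$ for all $i$, with $K$ independent of the three parameters. Moreover, $\rho_0-R(\phi^0)$ and $\rho_M-\hat R(\phi)$ are negligible.

*Step 5: The inequality.* Expanding the square gives

$$\rho_{i-1}-\rho_i=\Delta\big(2a_i\zeta_i\sqrt{\rho_{i-1}}-a_i^2\big)-e_i,\qquad e_i=\Delta a_i^2(|\Gamma_i|_n^2-1).$$

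From (21), $M\Delta\le K_\delta$ and the Cauchy–Schwarz inequality,

$$\sum|e_i|\le K_\delta\sqrt\Delta,\qquad \sum(\rho_i-\rho_{i-1})^2\le K_\delta\Delta.$$

Put

$$t_i=\rho_{i-1}+\delta,\qquad c_i=a_i/\sqrt{t_i},\qquad z_i=\zeta_i\sqrt{\rho_{i-1}/t_i},\qquad \mu_i=\Delta a_i^\gamma.$$

Then $\rho_{i-1}-\rho_i=\mu_it_i^{1-\gamma/2}f(c_i,z_i)-e_i$. For any smooth $\Phi$ on $(0,\infty)$, Taylor's theorem yields

$$\Big|\Phi(\rho_0+\delta)-\Phi(\rho_M+\delta)-\sum_i\mu_it_i^{1-\gamma/2}\Phi'(t_i)f(c_i,z_i)\Big|\le K_\delta\sqrt\Delta\,\sup_{[\delta,K]}\big(|\Phi'|+|\Phi''|\big). \tag{22}$$

Since $z_i^2\le\zeta_i^2$ and the $a_i$ decrease, summation by parts in (21) gives

$$\sum_i\mu_i(z_i^2-1)\le4B^2\delta^2(\sqrt\Lambda/\delta)^\gamma\le K\delta^{2-\gamma}.$$

Take $\Phi=g$ in (22), for which $t^{1-\gamma/2}g'(t)=1$, and take $\chi(a)=a^\gamma$ in (18). Up to negligible errors, we obtain

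$$g(R(\phi^0))-g(\hat R(\phi))+\sum_i\mu_iD(c_i,z_i)\ \le\ \kappa\sum_i\mu_i\ \le\ \kappa N(\phi^1). \tag{23}$$

By a diagonal argument, we may now let the three parameters tend to 0 with $n$ in such a way that the events above still hold w.h.p., the negligible errors are $o_p(1)$, and $K_\delta\sqrt\Delta\to0$. This proves (9) and, by (15), also (10).

*Step 6: The case of equality.* If (10) is an equality up to $o_p(1)$, then (23) gives

$$\sum\mu_iD(c_i,z_i)=o_p(1),\qquad \sum\mu_i=N(\phi^1)+o_p(1). \tag{24}$$

Let $Q(c,z,t)$ be continuous on $[0,\infty)\times\mathbb R\times[0,K]$, vanish when $(c,z)=(\nu,1)$, and satisfy $|Q|\le K(1+z^2+c^{2-\gamma})$. By (15) and the growth of $D$, we have $|Q|\le\omega+K_\omega D$ for each $\omega>0$. Hence

$$\sum\mu_iQ(c_i,z_i,t_i)=o_p(1). \tag{25}$$

Because $\nu/(2-\nu)=1-\gamma$, we may take $Q=t^{1-\gamma/2}\{c^{2-\gamma}-(1-\gamma)f(c,z)\}$. Then (25), together with (22) for $\Phi(t)=t$, gives

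$$\Delta\sum a_i^2=(1-\gamma)(\rho_0-\rho_M)+o_p(1),$$

which proves (11).

Next put $\bar\psi(a)=a^{-\gamma}\psi(a)$ and take $Q=\kappa\bar\psi(c\sqrt t)-f(c,z)\bar\psi(\nu\sqrt t)$. Using (22) with $\Phi'(t)=\psi(\nu\sqrt t)/t$, and the identity $\kappa\nu^\gamma=\nu(2-\nu)$, we find that $\Delta\sum\psi(a_i)$ equals the right side of (12).

Finally, for small $\theta>0$ both functions $a^\gamma\pm\theta\psi(a)$ are concave and increasing. Apply (18) to each and subtract the second relation in (24). This gives

$$\pm\Big(h\sum_j\psi\big(|\phi_j^1|/\sqrt h\big)-\Delta\sum_i\psi(a_i)\Big)\ge-o_p(1),$$

which proves (12). □

**6. Other issues.**

*Computation.* Minimizing (2) is NP-hard in the worst case [Chen et al. (2014)], and Knight and Fu (2000) note that simple iterations can stop at local minima. Fitting pure noise is nevertheless easy to first order. Let $C=I$, $\beta=0$ and $0<\tau<\sigma$, so that $\min Z=F(\sigma^2)$. The procedure of Section 4 can then be run with $G=X$ in one pass through the columns. By Theorem 1, for any $\omega>0$ and sufficiently small $\Delta$, its output w.h.p. has $Z_n$ within $\omega$ of the global minimum. With a signal present, the construction starts from a minimizer of $Z$, which depends on the unknown $\beta$. We make no computational claim in that case.

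*Scope.* The results are first-order limits for fixed $\gamma$, and we give no rates. The proofs neglect $\log L$ relative to $L$, so convergence may be slow. If $Z$ has near-minimizers with different risks, Theorem 1 does not say which is selected. Theorem 3 concerns a given support, and does not determine the threshold for recovery on all supports simultaneously.

## APPENDIX

Conditions (4) and (5) are in force. We use the following inequality of Liaw et al. (2017). Let $G$ be a standard Gaussian matrix with $n$ rows, $w$ a standard Gaussian vector, and $\mathcal T$ a symmetric set of Euclidean radius $d$. For an absolute constant $K$, with probability at least $1-2e^{-t^2}$,

$$\sup_{x\in\mathcal T}\big|\|Gx\|-\sqrt n\|x\|\big|\le K\Big(E\sup_{x\in\mathcal T}w^Tx+td\Big).$$

LEMMA A1. (a) *Let $H$ be an $n\times p$ matrix with i.i.d. $N(0,\Sigma)$ rows, where $\Sigma_{jj}\le b^2$. For an absolute constant $K$, w.h.p.*

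$$\big||Hv|_n-\|v\|_\Sigma\big|\le Kb\big(\sqrt h\|v\|_1+\|v\|/\sqrt L\big)\quad\text{for all }v.$$

(b) *For each $B$ there is $K$ such that w.h.p., for all $v$ with $N(v)\le B$: if either of $\|v\|$ and $|Xv|_n$ is at most $B$, the other is at most $K$.*

PROOF. For (a), take $b=1$ and let $\mathcal V=\{v:\sqrt h\|v\|_1\le1,\ \|v\|\le\sqrt L\}$. If $w\sim N(0,\Sigma)$, then $E(|w_j|-\sqrt{2L})_+^2\le e^{-L}/L$. Hence

$$E\sup_{v\in\mathcal V}w^Tv\le\sqrt{2L/h}+\sqrt L\,(pe^{-L}/L)^{1/2}=2\sqrt n.$$

The set $\Sigma^{1/2}\mathcal V$ has radius at most $h^{-1/2}=o(\sqrt n)$. Part (a) follows from the quoted inequality and homogeneity.

For (b), separate the entries above and below $A\sqrt h$ to get

$$\sqrt h\|v\|_1\le A^{1-\gamma}B+(BA^{-\gamma})^{1/2}\|v\|.$$

Choose $A$ large and apply (a) and (4). □

The next lemma is a quotient property of the kind studied by Wojtaszczyk (2010) and Saab and Yılmaz (2010). We include a proof that allows correlated columns.

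LEMMA A2. *There is $K$ such that w.h.p. every $r\in\mathbb R^n$ can be written as $Xv$ with $N(v)\le K|r|_n^\gamma$.*

PROOF. Represent $X$ as $X'+\Lambda^{-1/2}G$, with $G$ standard Gaussian and independent of $X'$. Fix a unit vector $w\in\mathbb R^n$. Given $X'$, the events $|X_j^Tw|\ge\sqrt{L/\Lambda}$ are independent, and for large $n$ each has probability at least $e^{-2L/3}$. At least $ne^{L/3}/2$ of them occur, except with probability at most $\exp(-ne^{L/3}/8)$.

W.h.p. this holds throughout an $e^{-L/2}$-net of the unit sphere, which has $e^{O(nL)}$ points. Also $\|X\|^2\le Kp$ w.h.p. Moving $w$ by $e^{-L/2}$ then changes at most $Kn$ of the numbers $X_j^Tw$ by more than 1. So every unit vector $w$ has at least $\lceil1/h\rceil$ columns with $|X_j^Tw|\ge\frac12\sqrt{L/\Lambda}$.

Given $r$ with $|r|_n=1$, take $w=r/\sqrt n$. Put $v_j=\sqrt h\operatorname{sgn}(X_j^Tw)$ on $\lceil1/h\rceil$ such columns, and $v_j=0$ elsewhere. Then $r^TXv/n\ge(8\Lambda)^{-1/2}$ and $N(v)=\|v\|^2\le2$, and Lemma A1(b) gives $|Xv|_n\le K$. Hence $|r-\theta Xv|_n\le q$ for constants $\theta>0$ and $q<1$. Repeat with the new residual and sum the geometric series, using the subadditivity and homogeneity of $N$. □

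The last lemma says that, after removing a set with few possible values, only strong correlations matter. Its proof combines random sampling with an iteration like that in the weak regularity lemma of Frieze and Kannan (1999).

LEMMA A3. *Let $m=O(1/h)$ and $0<\xi<1$. There is $\eta\in(0,1)$ such that the following holds for large $n$. Join distinct indices $i,j$ when $|C_{ij}|\ge\eta$, so that all degrees are at most $\Lambda^2/\eta^2$. For each set $P_0$ there is a family of at most $e^{\xi n}$ sets with this property. Whenever $T\supset P_0$ and $|T|\le m$, some member $P$ satisfies $P_0\subset P\subset T$ and*

$$|x^TCy|\le\xi m$$

*for all $x,y\in[-1,1]^p$ such that $x$ is supported in $T\setminus P$ and either*

(i) *$y$ is supported in $P$, or*

(ii) *$y$ is supported in $T\setminus P$, and the supports of $x$ and $y$ are disjoint and not joined by any edge.*

PROOF. The degree bound holds because each row of $C$ has norm at most $\Lambda$. Put $\theta=\xi^2/(4\Lambda^2)$ and $\eta=q\xi/2$, where $q\in(0,1/200)$ will be chosen below. We start from $P=P_0$ and enlarge $P$ as long as a violating pair $(x,y)$ exists. By linearity we may take $y\in\{0,\pm1\}^p$. Since $\|Cy\|^2\le\Lambda^2m$, the Cauchy–Schwarz inequality shows that

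$$J=\{j:x_j\ne0,\ |(Cy)_j|\ge\xi/2\}$$

has at least $\theta m$ elements.

In case (i), add $J$ to $P$. Given $P$, there are at most $3^m$ choices of $y$, and $J$ lies in a set of size at most $m/\theta$ determined by $y$. This step therefore has $e^{O(m)}$ possible outcomes.

In case (ii), let $W$ be obtained from $C$ by replacing all entries of modulus at least $\eta$ by 0. Then $\|W\|\le\Lambda+\Lambda^2/\eta^2$, and $(Wy)_j=(Cy)_j$ for $j\in J$. Form $y'$ by keeping each entry of $y$ independently with probability $q$. For $j\in J$, the variable $U=(Wy')_j$ is a sum of independent terms, each within $\eta$ of its mean, and $|EU|\ge\eta$. Hence

$$EU^4\le8\big[(EU)^4+3(\operatorname{Var}U)^2+\eta^2\operatorname{Var}U\big]\le24(EU^2)^2.$$

By the Paley–Zygmund inequality, $|U|\ge\eta/2$ with probability at least $1/50$. So the set $J'=\{j\in J:|(Wy')_j|\ge\eta/2\}$ has at least $|J|/100$ elements with probability at least $1/100$. By Markov's inequality, some outcome with this property also has at most $200qm$ nonzero entries in $y'$. Add the corresponding $J'$ to $P$.

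By (16), there are at most $\exp\{200qmL+o(n)\}$ choices of $y'$. Given $y'$, the set $J'$ lies in a fixed set of size $O(m)$, because $\|W\|$ is bounded.

Each step adds at least $\theta m/100$ elements of $T$, so there are at most $100/\theta$ steps. The logarithm of the number of possible final sets is at most $20000\,qmL/\theta+o(n)$. Since $mL=O(n)$, this is below $\xi n$ when $q$ is small enough. □

## REFERENCES

ADAMCZAK, R., LECUÉ, G., SHANG, Z. and STRZELECKA, M. (2026). Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350.

BELLEC, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

BIRGÉ, L. and MASSART, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138** 33–73.

BOURGAIN, J. and TZAFRIRI, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57** 137–224.

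CHARTRAND, R. and STANEVA, V. (2008). Restricted isometry properties and nonconvex compressive sensing. *Inverse Problems* **24** 035020.

CHEN, X., GE, D., WANG, Z. and YE, Y. (2014). Complexity of unconstrained $L_2$-$L_p$ minimization. *Math. Program.* **143** 371–383.

DERRIDA, B. and GARDNER, E. (1986). Solution of the generalised random energy model. *J. Phys. C* **19** 2253–2274.

DONHAUSER, K., RUGGERI, N., STOJANOVIC, S. and YANG, F. (2022). Fast rates for noisy interpolation require rethinking the effects of inductive bias. In *Proc. 39th International Conference on Machine Learning*.

DONOHO, D. L. and TANNER, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* **22** 1–53.

EFRON, B., HASTIE, T., JOHNSTONE, I. and TIBSHIRANI, R. (2004). Least angle regression. *Ann. Statist.* **32** 407–499.

FRANK, I. E. and FRIEDMAN, J. H. (1993). A statistical view of some chemometrics regression tools. *Technometrics* **35** 109–148.

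FRIEDMAN, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* **29** 1189–1232.

FRIEZE, A. and KANNAN, R. (1999). Quick approximation to matrices and applications. *Combinatorica* **19** 175–220.

GAMARNIK, D. and ZADIK, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.* **50** 880–903.

HUANG, J., HOROWITZ, J. L. and MA, S. (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Ann. Statist.* **36** 587–613.

KNIGHT, K. and FU, W. (2000). Asymptotics for Lasso-type estimators. *Ann. Statist.* **28** 1356–1378.

LIAW, C., MEHRABIAN, A., PLAN, Y. and VERSHYNIN, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **2169** 277–299. Springer, Cham.

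LIU, S. X., ADHIKARI, T. and PANDIT, P. (2026). Precise asymptotics of non-convex M-estimators. arXiv:2611.30798.

MARCUS, A. W., SPIELMAN, D. A. and SRIVASTAVA, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* **182** 327–350.

SAAB, R. and YILMAZ, Ö. (2010). Sparse recovery by non-convex optimization – instance optimality. *Appl. Comput. Harmon. Anal.* **29** 30–48.

STOJNIC, M. (2013). Lifting $\ell_q$-optimization thresholds. arXiv:1306.3976.

VENKATARAMANAN, R., SARKAR, T. and TATIKONDA, S. (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* **60** 3265–3278.

WANG, G., DONHAUSER, K. and YANG, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In *Proc. 25th International Conference on Artificial Intelligence and Statistics*.

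WANG, M., XU, W. and TANG, A. (2011). On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$. *IEEE Trans. Inform. Theory* **57** 7255–7278.

WOJTASZCZYK, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* **10** 1–13.

ZHANG, C.-H. and ZHANG, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27** 576–593.

ZHENG, L., MALEKI, A., WENG, H., WANG, X. and LONG, T. (2017). Does $\ell_p$-minimization outperform $\ell_1$-minimization? *IEEE Trans. Inform. Theory* **63** 6896–6935.
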